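# Waiting for Convergence: Tight Doubly Exponential Bounds for Set-Valued Value Iteration in Two-Player Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who bargain over self-enforcing plans first need to know which payoffs such plans can deliver. For a discounted stochastic game with public randomization and given punishments, Murray and Gordon compute these payoffs by iterating a backup on convex sets. They prove convergence but give no rate. We determine the worst-case rate for two players. Fix a rational discount factor and a sufficiently large constant bound on the bit size of the game's rational data. Then accuracy $\epsilon\le1/4$ takes $(1/\epsilon)^{2^{\Theta(M)}}$ iterations in the worst case, where $M$ is the number of pairs of a state and a joint action. The lower bound holds for deterministic games with three actions per player. In such games, a payoff at constant distance from every equilibrium payoff can survive doubly exponentially many iterations. The same construction shows that approximating the set of exact equilibrium payoffs within a small constant is NP-hard, and that self-generating polygons with rational vertices can miss every nonzero equilibrium payoff.

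**Keywords:** Stochastic games, subgame-perfect equilibria, value iteration, lower bounds.

## 1 INTRODUCTION

We consider two agents who share a discounted stochastic game and can observe a common random signal. Neither can be forced to follow a joint plan, so a useful plan must be a subgame-perfect equilibrium.

Murray and Gordon [1] find such plans by dynamic programming. Their exact algorithm keeps a convex set of value vectors at each state. It repeatedly backs up these sets and discards the vectors from which some player would deviate. They observe that this backup is not a contraction in any standard norm, and prove convergence by monotonicity instead. This leaves open how long the agents must wait. For a Markov decision process with bounded rewards and a fixed discount factor, $O(\log(1/\epsilon))$ iterations suffice, whatever the number of states. With only two players, one might hope for something similar.

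This paper shows that the hope fails, and by how much. For every rational discount factor we give deterministic games with $O(n)$ states and bounded rewards in which the error after $k$ iterations is at least
$$\tfrac12\,(k+1)^{-1/(2^n-1)}.$$
We also prove an upper bound of the same form for all two-player games with rational data. Together the bounds determine the worst case up to the constant in the top exponent.

The lower bound comes from making the backup do arithmetic. Incentive constraints can undo discounting, and with enough of them the algorithm follows an iteration $t\mapsto t+\psi(t)$ for a polynomial $\psi$ of our choice. Other choices of $\psi$ give limits on the approximate algorithm of [1], and on any other algorithm that targets exact equilibrium values.

## 2 BACKGROUND

### 2.1 STOCHASTIC GAMES

A game has $N$ states $S$, a finite set $A=A_1\times A_2$ of joint actions, transition probabilities $P(s'\mid s,a)$, rewards $R(s,a)\in\mathbb R^2$, and a discount factor $\gamma\in(0,1)$. Actions are observed and public randomization is available. We write $M=N|A|$ and $\square=[-1,1]^2$, and measure distance in the maximum norm. Let $B=R_{\max}/(1-\gamma)$, where $R_{\max}$ is the largest absolute reward.

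As in [1], each player has a given punishment equilibrium. These determine thresholds $d(s,a)\in\mathbb R^2$: the number $d_p(s,a)$ is the most that player $p$ can get by choosing her own action against the other's part of $a$ and then being punished.

### 2.2 THE EXACT ALGORITHM

A *family* $X$ assigns a set $X(s)\subseteq\mathbb R^2$ to each state. Inclusions between families are meant state by state. The backup of [1] is
$$Q_X(s,a)=R(s,a)+\gamma\sum_{s'}P(s'\mid s,a)X(s'),\qquad T(X)(s)=\operatorname{conv}\bigcup_a\{q\in Q_X(s,a): q\ge d(s,a)\},\tag{1}$$
where the sum runs over successors of positive probability. The operator $T$ is monotone. A family is *self-generating* if $X\subseteq T(X)$.

Starting from $V_0(s)=B\square$, the iterates $V_{k+1}=T(V_k)$ decrease to the largest bounded self-generating family $V^*$. Its points are equilibrium values [1, Lemmas 11 and 12]. The *error* after $k$ iterations is
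$$e_k=\inf\{\epsilon: V_k\subseteq V^*+\epsilon\square\}.$$

### 2.3 RELATED WORK

Set-valued iteration goes back to Abreu, Pearce and Stacchetti [2]. Judd, Yeltekin and Conklin [3] approximate it with polytopes, and [4, 5] extend it to correlated equilibria. For two players, Abreu and Sannikov [6] and Abreu, Brooks and Sannikov [7] give faster algorithms and show that the limit sets have finitely many extreme points. Our Lemma 12 rests on their description of those points. We know of no earlier worst-case bound on the number of iterations needed to approach the set of exact equilibrium values.

Gan and Majumdar [8] study a coordinator who sends private recommendations to several agents. For a constant number of agents and a fixed discount factor, they obtain polynomial running time by allowing small violations of the incentive constraints. Lemmas 10 and 11 follow their route through approximate fixed points. Without violations, they prove NP-hardness and the need for irrational probabilities in their model. Our Theorems 4 and 5 need only two payoff coordinates, deterministic transitions and public randomization. Zhang, Cheng and Conitzer [9] approximate optimal correlated equilibria of two-player turn-taking games in time polynomial in $\log(1/\epsilon)$, for a finite horizon.

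The closest result in form is due to Hansen, Ibsen-Jensen and Miltersen [10]. They prove matching doubly exponential bounds for scalar value iteration in zero-sum concurrent reachability games. Those games are undiscounted, and any fixed discount would restore geometric convergence. Our lower bound holds at every fixed rational discount.

Two devices in our proofs are borrowed. Storing a signal together with its negation is an analog version of dual-rail logic for monotone circuits [11]. Encoding satisfiability by Chebyshev polynomials appears in Perrucci and Sabia [12].

## 3 VETO GAMES

### 3.1 DEFINITION

A *veto game* has an absorbing state $\bot$ with zero rewards. Every other state $s$ offers two *moves*, and move $i$ has a reward $r_i\in\mathbb Q^2$ and a successor $s_i$. A state with only one move lists it twice. Each player either names a move or quits. If both name the same move, it is made. Otherwise both receive zero and play passes to $\bot$.

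Always quitting is an equilibrium of value zero, and we use it as the punishment. The threshold for agreeing on move $i$ is then the coordinatewise maximum of $0$ and $r_i$. All thresholds are nonnegative. So, for families with $0\in X(s)\subseteq\mathbb R_+^2$ and $X(\bot)=\{0\}$, the backup becomes
$$T(X)(s)=\operatorname{conv}\Big(\{0\}\cup\bigcup_{i=1,2}\big(r_i+\gamma X(s_i)\big)\cap\mathbb R^2_+\Big).\tag{2}$$

Eq. 2 is insensitive to the details of the solution concept. A deviation from an agreed move ends the game, so there is no harsher punishment to choose. Mixed or privately recommended actions add nothing either. A player who is supposed to name move $i$ gets her coordinate of that move's value $q_i$, times the chance that her partner names it too, and she could get zero by quitting. Hence $q_i\ge0$ for every move made with positive probability, and we obtain Eq. 2 again.

### 3.2 COMPUTING WITH INCENTIVES

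Suppose one plan pays $(1,-x)$ and another pays $(0,y)$, with $x,y>0$. Player 2 accepts a lottery between them only if it gives her at least zero. The best that player 1 can get is therefore $y/(x+y)$. This ratio does not change when $x$ and $y$ are both discounted. We build all of our arithmetic from it.

Only monotone functions can be computed this way, because $T$ is monotone. To compute an arbitrary polynomial $\psi(t)$, we scale it down and carry the pair $t+\psi(t)$, $t-\psi(t)$.

A *program* is a finite sequence of functions of $t$. Each is $t$ or $1$, or is obtained from earlier ones by one of the operations
$$-\psi,\qquad(\psi+\psi')/2,\qquad\psi\psi'/6.$$
The program computes its last function. Every such function maps $[-1,1]$ into itself. For a compact set $K$, write $h(K)=\max_{v\in K}(v_1+v_2)$, with $h(\emptyset)=-\infty$.

**Theorem 1.** *Fix a rational $\gamma\in(0,1)$. There are a constant $C$ and a finite set $\mathcal R\subset\mathbb Q^2$, depending only on $\gamma$, with the following property. From a program of length $n$ computing $\psi$, one can build in polynomial time a veto game with at most $Cn$ states, rewards in $\mathcal R$, and two states $s_0,s_{\rm start}$ such that:*

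*(i) Let $X$ be a self-generating family of compact convex sets. If $h(X(s_0))\ge1$, then $h(X(s_0))=2+t$ for some $t\in[-1,1]$ with $\psi(t)\ge0$. Otherwise $X(s_{\rm start})\subseteq\{0\}$.*

*(ii) Let $\frac12\ge t_0\ge\dots\ge t_k\ge0$ satisfy $t_{j+1}\le t_j+\psi(t_j)$ for $j<k$. Then $(0,2+t_k)\in V_k(s_0)$ and $(\gamma,\gamma)\in V_k(s_{\rm start})$.*

If $\psi(t)\ge0$ at some $t\in[0,\frac12]$, part (ii) applies to the constant sequence $t$ for every $k$, so both points belong to $V^*$. Part (ii) also holds for the initial box and in-place updates of [1, Fig. 5]. In fact states may be backed up in any order, with $k$ counting only the backups of $s_0$.

## 4 CONVERGENCE OF THE EXACT ALGORITHM

### 4.1 THE LOWER BOUND

Repeated squaring gives short programs for a polynomial that is very flat at its root, and for a constant that is very small. Both make the algorithm slow.

**Theorem 2.** *Fix a rational $\gamma\in(0,1)$. For every $n\ge1$ there are veto games with $O(n)$ states and rewards in $\mathcal R$ that satisfy, respectively:*

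*(a) $e_k\ge\frac12(k+1)^{-1/(2^n-1)}$ for all $k\ge0$;*

*(b) $V^*(s_{\rm start})=\{0\}$, but $(\gamma,\gamma)\in V_k(s_{\rm start})$ for all $k\le\frac12\,6^{2^n-1}$.*

In game (b), the algorithm appears to offer both players a constant gain, although no equilibrium gives either of them anything. The usual stopping rule does not detect this. For large $n$, Lemma 10 shows that two successive iterates come within $2^{-2^n}$ of each other while both still contain $(\gamma,\gamma)$.

### 4.2 THE UPPER BOUND

No two-player game is substantially worse. Here transitions may be random and thresholds are arbitrary.

**Theorem 3.** *There is an absolute constant $c$ with the following property. Consider a two-player game in which $\gamma$, the transition probabilities, the rewards and the thresholds are rational, with numerators and denominators of absolute value at most $2^L$, $L\ge1$. For $0<\epsilon\le\frac12$, we have $e_k\le\epsilon$ whenever*
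$$k\ge(2^L/\epsilon)^{2^{cM}}.$$

The proof first compares $V_k$ with the value sets of a game whose thresholds are slightly relaxed. It then shows that these relaxed sets are described by quadratic conditions on only $O(M)$ real numbers, which limits how abruptly they can change.

Veto games have $M=9N$, and Theorem 2(a) forces $k+1\ge(2\epsilon)^{-(2^n-1)}$. Fix $\gamma$, and fix any $L$ large enough to write $\gamma$ and $\mathcal R$. Then for $\epsilon\le1/4$ and large $M$, the worst-case number of iterations is
$$(1/\epsilon)^{2^{\Theta(M)}}.$$

## 5 LIMITS ON APPROXIMATE ALGORITHMS

Theorem 2 concerns the backup $T$. We do not claim it for the accelerated iterations of [6, 7]. The next result applies to every algorithm. PosSLP is the problem of deciding whether an integer given by a division-free straight-line program is positive [13].

**Theorem 4.** *Fix a rational $\gamma\in(0,1)$. For veto games with rewards in $\mathcal R$, it is both NP-hard and PosSLP-hard to distinguish $(\gamma,\gamma)\in V^*(s_{\rm start})$ from $V^*(s_{\rm start})=\{0\}$.*

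Unless P = NP, then, no polynomial-time algorithm approximates $V^*(s_{\rm start})$ to within $\gamma/3$.

A conservative algorithm certifies its answer by producing a self-generating family inside $V^*$. Such a certificate may need numbers of very high degree.

**Theorem 5.** *Fix a rational $\gamma\in(0,1)$. For every $n\ge1$ there is a veto game with $O(n)$ states and rewards in $\mathcal R$ such that $(\gamma,\gamma)\in V^*(s_{\rm start})$ and the following holds. Every self-generating family of polygons with a nonzero point at $s_{\rm start}$ has a vertex whose coordinates sum to an algebraic number of degree $2^n$.*

Murray and Gordon expect their witness algorithm [1, Fig. 6] to approach the exact one as witnesses are added. At a fixed point of that algorithm, each stored vector in a veto game is either zero or an enforceable backup of the vectors stored for the same witness. The vectors therefore solve a nonsingular rational linear system. With the origin, they span a self-generating family with rational vertices. So in the game of Theorem 5, every fixed point reports zero at $s_{\rm start}$, whatever witnesses are used.

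## 6 CONCLUSION

The convergence theorem of [1] cannot be strengthened to a useful worst-case rate, even for two players, deterministic transitions and a fixed discount factor. The number of iterations is doubly exponential in the size of the game, and this is tight. For a general efficient guarantee one must restrict the games or, as in [8], relax the incentive constraints. Our upper bound uses the geometry of the plane, and we make no claim about it for more players.

## A Proof of the Lower Bounds

We first build an acyclic game that computes $t+\psi(t)$ from a set placed at $s_0$. We then feed the result back into $s_0$, which gives Theorem 1. Theorems 2, 4 and 5 follow by choosing $\psi$.

### A.1 Definitions

A *circuit* is a veto game in which $s_0$ has not yet been given moves and the only cycle is the loop at $\bot$. Place a compact convex set $K$ with $0\in K\subseteq\mathbb R^2_+$ at $s_0$, and place $\{0\}$ at $\bot$. Eq. 2 then determines a set $K[s]$ at every state. It is compact and convex, satisfies $0\in K[s]\subseteq\mathbb R_+^2$, and grows with $K$.

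Let $\mathbf e_1,\mathbf e_2$ be the unit vectors, and let $t$ range over $[-1,1]$.

**Definition.** A state $s$ *carries* a function $f$ on *side* $i$ with *offset* $c\in\mathbb Q$ if $c+f\ge0$ and, for all $t$ and $K$:

- (L) $(2+t)\mathbf e_2\in K$ implies $(c+f(t))\mathbf e_i\in K[s]$;
- (U) $h(K)\le2+t$ implies $h(K[s])\le c+f(t)$.

The state $s_0$ carries $t$ on side 2 with offset 2. Adding a rational constant to $f$ only changes the offset. A state with a single move to $\bot$, with reward $c\,\mathbf e_i$ for $c\ge0$, carries constants on side $i$.

**Definition.** Take states $u,u'$, vectors $y,z\in\mathbb Q^2$, and an integer $m\ge2$. Let $o$ be the coordinatewise minimum of $y$ and $z$. The *junction* with these parameters has a *head* state whose single move has reward $o$ and leads to a choice state. The choice state has moves with rewards $(y-o)/\gamma$ and $(z-o)/\gamma$. They lead to $u$ and $u'$ respectively, each through $m-2$ states with a single move of reward zero.

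Only the head can have a negative reward. So if $u,u'$ hold convex sets $U,U'\subseteq\mathbb R_+^2$ containing $0$, Eq. 2 puts at the head the set
$$\operatorname{conv}\big(\{0\}\cup(H\cap\mathbb R^2_+)\big),\qquad H=\operatorname{conv}\big(\{o\}\cup(y+\gamma^mU)\cup(z+\gamma^mU')\big).\tag{3}$$

### A.2 Arithmetic

**Lemma 1.** *Suppose $u,u'$ carry $f,g$ on the same side, with $f\le0\le g$ and $0<g-f\le\beta$. For rationals $p\ge\ell>0$, one junction carries $\varphi=\ell f/(g-f)$ on the other side, with offset $p$.*

Proof: By symmetry, assume the inputs are on side 2, with offsets $c,c'$. Choose $m\ge2$ with $\gamma^m\beta\le\ell$, and put
$$y=(p,-\gamma^mc),\qquad z=(p-\ell,-\gamma^mc').$$
Since $\varphi\ge-\ell$, we have $p+\varphi\ge0$. Fix $t$, and evaluate all functions there.

For (L), the set $H$ contains $(p,\gamma^mf)$ and $(p-\ell,\gamma^mg)$. Mixing these with weights $g/(g-f)$ and $-f/(g-f)$ gives $(p+\varphi,0)$.

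For (U), let $\kappa=\ell/(\gamma^m(g-f))\ge1$ and $\lambda(v)=v_1+\kappa v_2$. On $U=K[u]$ we have $\lambda\le\kappa(c+f)$. So on $y+\gamma^mU$,
$$\lambda\le p+\kappa\gamma^mf=p+\varphi.$$
Likewise, on $z+\gamma^mU'$ we have $\lambda\le p-\ell+\kappa\gamma^mg=p+\varphi$. The bound also holds at $o$, since $o\le y\in y+\gamma^mU$. Thus $\lambda\le p+\varphi$ on $H$. Finally, $v_1+v_2\le\lambda(v)$ on $\mathbb R_+^2$. $\square$

**Lemma 2.** *Suppose $f,g$ are carried and $|f|,|g|\le\beta$ for a rational $\beta>0$. We can add states that carry:*

*(a) $\alpha f$ for rational $\alpha>0$, on either side, with any offset at least $\alpha\beta$;*

*(b) $-1/f$, if $f\ge\delta$ or $f\le-\delta$ for a rational $\delta>0$;*

*(c) $fg$ if $f,g\ge\delta$, and $-fg$ if $f,g\le-\delta$;*

*(d) $f+g$.*

*The added states and rewards depend only on $\gamma,\alpha,\beta,\delta$, the sides and offsets, and which case applies.*

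Proof: (a) Apply Lemma 1 to $f-\beta$ and $f+\beta$ with $\ell=2\alpha\beta$. The result is $\alpha f-\alpha\beta$, on the other side, and $p$ sets the offset. A preliminary application with $\alpha=1$ lets us end on the original side instead. From now on we change sides freely.

(b) Take $\ell=1/\delta$. If $f\ge\delta$, apply Lemma 1 to $-\delta$ and $f-\delta$, which gives $-1/f$. If $f\le-\delta$, apply it to $f+\delta$ and $\delta$, which gives $-1/f-1/\delta$.

(c) For positive inputs, apply Lemma 1 to $-1/f$ and $g$ with $\ell=1$. This gives $-1/(1+fg)$, which (b) turns into $1+fg$. For negative inputs, multiply the positive functions $-1/f$ and $-1/g$, and apply (b).

(d) Shift $f$ and $g$ by constants so that $g\ge1$ and $f+g\le-1$. Multiply $g$ by $-1/f$ and subtract 1. This gives the negative function $-(f+g)/f$. The negative case of (c), applied to this function and $f$, gives $f+g$.

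At each step, $\beta$ and $\delta$ determine upper bounds on the intermediate functions and, where needed, their distance from zero. All parameters can be chosen from those bounds. $\square$

**Lemma 3.** *For a program of length $n$ computing $\psi$, there is a circuit with $O(n)$ states that carries $t+\psi$ on side 1 with offset 2. Its rewards come from a finite set depending only on $\gamma$.*

Proof: For each function $\phi$ in the program we carry both $t+\phi$ and $t-\phi$. These lie in $[-2,2]$, so by Lemma 2(a) we may keep them on side 2 with offset 2.

For $\phi=t$ the pair is $2t,0$, and for $\phi=1$ it is $t+1,t-1$. Negation swaps the pair. Averaging uses Lemma 2(d) and (a).

For products, Lemma 2(c) turns carried functions $f,g$ with values in $[-2,2]$ into
$$\Pi_+(f,g)=(f+3)(g+3)-9=3(f+g)+fg,$$
$$\Pi_-(f,g)=9-(f-3)(g-3)=3(f+g)-fg.$$
Expanding gives
$$\Pi_+(t+\phi,t+\phi')+\Pi_+(t-\phi,t-\phi')+\Pi_-(t+\phi,t-\phi')+\Pi_-(t-\phi,t+\phi')=24t+4\phi\phi'.$$
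Dividing by 24 yields $t+\phi\phi'/6$. Swapping the pair for $\phi'$ yields $t-\phi\phi'/6$.

Inputs and outputs always have the same side, offset and range bound. So each kind of program step uses one fixed fragment of game. A last application of Lemma 2(a) moves $t+\psi$ to side 1. $\square$

### A.3 Closing the loop

Let $u$ be the output state of Lemma 3. Add to the circuit a state $s_{\rm start}$ whose single move has reward $(\gamma,-\gamma)$ and leads to $s_0$.

Let $\bar R\ge5/(2\gamma)$ bound all absolute rewards that these circuits can use. Choose $m\ge2$ with $2\gamma^m\bar R/(1-\gamma)\le\frac12$. Now make $s_0$ the head of a junction with $u'=u$ and
$$y=(-\tfrac52\gamma^m,\tfrac52),\qquad z=(0,0).$$
Its rewards are at most $5/(2\gamma)$ in absolute value, so $\bar R$ bounds every reward of the finished game. The size and reward claims of Theorem 1 follow.

**Lemma 4.** *Suppose $u$ holds a compact convex set $U$ with $0\in U\subseteq\mathbb R_+^2$, and let $Z$ be the set that Eq. 3 puts at $s_0$. Then*
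$$h(Z)\le\min\{h(U),\ \tfrac52+\gamma^mh(U)\}.$$
*If $x\mathbf e_1\in U$ and $0\le x\le\frac52$, then $x\mathbf e_2\in Z$.*

Proof: The functional $\gamma^{-m}v_1+v_2$ vanishes at $y$ and $z$, is nonpositive at $o$, and is at most $h(U)$ on $\gamma^mU$. It dominates $v_1+v_2$ on $\mathbb R_+^2$. This gives the first bound. The second holds because the coordinates of each of $y,z,o$ sum to at most $\frac52$.

For the last claim, mix $(\gamma^m(x-\frac52),\frac52)$ and $(\gamma^mx,0)$, with weight $2x/5$ on the first. $\square$

**Lemma 5.** *Theorem 1(i) holds.*

Proof: Bounded self-generating families lie in $B\square$, since their largest norm $\nu$ satisfies $\nu\le R_{\max}+\gamma\nu$. Also $X\subseteq\mathbb R_+^2$ and $X(\bot)\subseteq\{0\}$. We may replace each $X(s)$ by $\operatorname{conv}(X(s)\cup\{0\})$, since this preserves self-generation, the condition $h(X(s_0))\ge1$, and the value of $h$ when that condition holds.

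If $h(X(s_0))<1$, every point of $(\gamma,-\gamma)+\gamma X(s_0)$ has a negative second coordinate. So $X(s_{\rm start})\subseteq\{0\}$.

Otherwise write $h(X(s_0))=2+t$ with $t\ge-1$. By monotonicity, $X(s_0)$ lies in the set $Z$ of Lemma 4 for $U=X(u)$. Since $h(X(u))\le2\bar R/(1-\gamma)$, the second bound of that lemma gives $t\le1$.

Put $K=X(s_0)$. Induction through the circuit gives $X(u)\subseteq K[u]$. The first bound of Lemma 4 and property (U) now give
$$2+t\le h(X(u))\le2+t+\psi(t).\qquad\square$$

**Lemma 6.** *Theorem 1(ii) holds, including for in-place updates.*

Proof: For $t\in[0,\frac12]$, let $X_t$ be the family obtained by placing $\{0\}\times[0,2+t]$ at $s_0$ and applying Eq. 2 at all other states. It grows with $t$, and $(\gamma,\gamma)\in X_t(s_{\rm start})$.

The game has a reward of $5/(2\gamma)$, so the segment at $s_0$ lies in either initial box. Eq. 2 preserves those boxes, so all of $X_t$ lies in them.

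By construction, $T(X_t)(s)=X_t(s)$ for $s\ne s_0$. Property (L) puts $(2+t+\psi(t))\mathbf e_1$ in $X_t(u)$. If $0\le t'\le\min\{t,t+\psi(t)\}$, then convexity and Lemma 4 give $X_{t'}(s_0)\subseteq T(X_t)(s_0)$.

Suppose the current family contains $X_{t_j}$. It still does after a backup of any state other than $s_0$. After a backup of $s_0$, or of all states at once, it contains $X_{t_{j+1}}$. The claim follows by induction. $\square$

### A.4 Choosing the polynomial

**Proof of Theorem 2:** Let $D=2^n$. Applying $\phi\mapsto\phi^2/6$ a total of $n$ times turns $\phi$ into $6(\phi/6)^D$.

(a) Take $\psi(t)=-6(t/6)^D$, which is nonnegative only at $t=0$. Theorem 1 gives $h(V^*(s_0))=2$. In particular $v_2\le2$ on $V^*(s_0)$.

Let $t_0=\frac12$ and $t_{k+1}=t_k+\psi(t_k)$, a positive decreasing sequence. Then $(0,2+t_k)\in V_k(s_0)$, so $e_k\ge t_k$.

Put $w_k=(2t_k)^{-(D-1)}\ge1$ and $q=(D-1)12^{-(D-1)}\le\frac1{12}$. By Bernoulli's inequality,
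$$w_{k+1}=w_k\Big(1-\frac{12^{-(D-1)}}{w_k}\Big)^{-(D-1)}\le\frac{w_k}{1-q/w_k}=w_k+\frac q{1-q/w_k}\le w_k+1.$$
Thus $w_k\le k+1$, which is the stated bound.

(b) Take the constant $\psi=-6^{1-D}$. Part (i) of Theorem 1 gives $V^*(s_{\rm start})=\{0\}$. Part (ii) applies to $t_j=\frac12-j\,6^{1-D}$ for as long as this is nonnegative. $\square$

**Lemma 7.** *Suppose $g\in\mathbb Z[t]$ is computed from $t$ and $1$ by $n$ additions, subtractions and multiplications. Then a program of length $O(n+1)$, constructible in polynomial time, computes $\sigma g$ for some constant $\sigma>0$.*

Proof: For each intermediate polynomial $g$, compute both $\sigma g$ and $\sigma$, starting with $\sigma=1$. Write $x\odot x'=xx'/6$. For a product use $(\sigma g)\odot(\sigma'g')$, whose scale is $\sigma\odot\sigma'$. For a sum, average $(\sigma g)\odot\sigma'$ and $\sigma\odot(\sigma'g')$. The new scale is the average of $\sigma\odot\sigma'$ and $0$, and $0$ is the average of $1$ and $-1$. Subtraction is addition after a negation. $\square$

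**Lemma 8.** *Let $g$ be as in Lemma 7, and build the game of Theorem 1 for $\sigma g$. If $g<0$ on $[-1,1]$, then $V^*(s_{\rm start})=\{0\}$. If $g(t)\ge0$ for some $t\in[0,\frac12]$, then $(\gamma,\gamma)\in V^*(s_{\rm start})$.*

Proof: Apply part (i) of Theorem 1 to $V^*$, and part (ii) to a constant sequence. $\square$

**Proof of Theorem 4:** For a PosSLP instance computing the integer $z$, apply Lemma 8 to the constant $g=2z-1$.

For NP-hardness, take a formula with $n$ variables and $J$ clauses, each on three distinct variables. Choose the least $r\ge4$ with $2^r\ge8J$. Let $y_i(t)$ be the result of applying $y\mapsto2y^2-1$ to $t$ a total of $ri$ times. Then $y_i(\cos\theta)=\cos(2^{ri}\theta)$.

For $t\in[-1,1]$, set variable $i$ true independently with probability $(1-y_i(t))/2$. Let $\Phi(t)$ be the expected number of violated clauses. Each clause contributes a product of three factors $(1\pm y_i)/2$. So $g=8-16\Phi$ is an integer polynomial computed by polynomially many operations.

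If the formula is unsatisfiable, then $\Phi\ge1$ and $g<0$ throughout. If $b\in\{0,1\}^n$ satisfies it, put
$$x=\tfrac3{16}+\sum_{i=1}^nb_i2^{-ri-1}\in[\tfrac3{16},\tfrac14],\qquad t=\cos2\pi x\in[0,\tfrac12].$$
Modulo 1, the number $2^{ri}x$ is within $2^{-r}$ of $b_i/2$. So variable $i$ differs from $b_i$ with probability at most $\pi2^{-r}$. Hence $\Phi(t)\le J\pi2^{-r}<\frac12$ and $g(t)>0$. Lemma 8 completes the reduction. $\square$

**Proof of Theorem 5:** Let $D=2^n$ and $g(t)=-\big(2(2t)^D-1\big)^2$. This is nonnegative only at $\pm t^*$, where $t^*=2^{-1-1/D}\in(0,\frac12)$. Lemma 8 gives $(\gamma,\gamma)\in V^*(s_{\rm start})$.

By Theorem 1(i), a self-generating family of polygons with a nonzero point at $s_{\rm start}$ has $h(X(s_0))=2\pm t^*$. This maximum is attained at a vertex. It has degree $D$, because $x^D-2$ is irreducible over $\mathbb Q$. $\square$

## B Proof of the Upper Bound

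### B.1 Relaxed thresholds

For $\eta\ge0$, let $T_\eta$ be the backup of Eq. 1 with thresholds $d_\eta=d-(\eta,\eta)$. Define $V^\eta=\bigcap_kT_\eta^k(V_0)$. These families consist of compact convex sets, possibly empty. They grow with $\eta$, and $V^0=V^*$.

**Lemma 9.** *The family $V^\eta$ is a fixed point of $T_\eta$ and contains every bounded family $X\subseteq T_\eta(X)$. Also $\bigcap_{\eta>0}V^\eta=V^*$.*

Proof: Any such $X$ lies in $V_0$, and so by monotonicity in every iterate.

Next, suppose families $X_j$ of compact convex sets decrease to $X$, and $\eta_j\downarrow\eta$. Then $\bigcap_jT_{\eta_j}(X_j)=T_\eta(X)$. Indeed, a point of the left side can be written for each $j$ using one weight per action and one continuation per action and successor. Pass to a convergent subsequence and discard the actions whose limiting weight is zero. The reverse inclusion is monotonicity.

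Applied to the iterates of $T_\eta$, this shows that $V^\eta$ is a fixed point. Applied to $V^{1/j}$, it shows that $\bigcap_{\eta>0}V^\eta$ is a fixed point of $T$. That family is therefore contained in $V^*$, and it clearly contains $V^*$. $\square$

**Lemma 10.** *For every $\rho>0$, some $k\le N(2B/\rho+1)^2$ satisfies $V_k\subseteq V_{k+1}+\rho\square$.*

Proof: For each $k$ at which this fails, choose a state $s$ and a point of $V_k(s)$ farther than $\rho$ from $V_{k+1}(s)$. The iterates decrease, so points chosen at the same state are more than $\rho$ apart. The square $B\square$ holds at most $(2B/\rho+1)^2$ such points. $\square$

**Lemma 11.** *If $V_k\subseteq V_{k+1}+\rho\square$ and $\eta=\rho/(1-\gamma)$, then $V_k\subseteq V^\eta+\eta\square$.*

Proof: For each $s$ and $v\in V_k(s)$, write a point of $T(V_k)(s)$ within $\rho$ of $v$ as $\sum_aw_aq_a$. Here the sum is over actions of positive weight, and
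$$q_a=R(s,a)+\gamma\sum_{s'}P(s'\mid s,a)v_{a,s'}\ge d(s,a),\qquad v_{a,s'}\in V_k(s').$$
By contraction, there is a unique bounded function $\xi$ with
$$\xi(s,v)=\sum_aw_a\Big(R(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\,\xi(s',v_{a,s'})\Big).$$
The quantity $E=\sup\|\xi(s,v)-v\|$ satisfies $E\le\rho+\gamma E$, so $E\le\eta$. Each term in parentheses is thus within $\gamma\eta$ of $q_a$, and is at least $d_\eta(s,a)$. The family $Y(s)=\{\xi(s,v):v\in V_k(s)\}$ therefore satisfies $Y\subseteq T_\eta(Y)$. By Lemma 9, $Y\subseteq V^\eta$. $\square$

### B.2 A description with few variables

Consider a list $b$ of at most $4M$ points $b_i\in\mathbb R^2$, each labelled by a pair $(s_i,a_i)$.

A *stopped policy* $\pi$ is defined on a subset of the states. At each state $s$ of that subset, it either *stops* at a point $b_i$ with $s_i=s$, or *continues* with an action $a$ whose successors all lie in the subset. Its value $x_\pi$ is the unique solution of
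$$x_\pi(s)=b_i\quad\text{(stop)},\qquad x_\pi(s)=R(s,a)+\gamma\sum_{s'}P(s'\mid s,a)x_\pi(s')\quad\text{(continue)}.$$

Call $\pi$ *admissible* if $x_\pi(s)\ge d_\eta(s,a)$ wherever it continues. Let $W_b(s)$ be the convex hull of the values $x_\pi(s)$ of the admissible policies defined at $s$. Call the list *valid* if, for every $i$,
$$b_i\ge d_\eta(s_i,a_i)\qquad\text{and}\qquad b_i\in Q_{W_b}(s_i,a_i).$$

**Lemma 12.** *A point $v$ lies in $V^\eta(s)$ if and only if $v\in W_b(s)$ for some valid list $b$.*

Proof: If $b$ is valid, every value of an admissible policy is a backup of $W_b$ that meets its relaxed threshold. So $W_b\subseteq T_\eta(W_b)$, and Lemma 9 gives $W_b\subseteq V^\eta$.

Conversely, let $F(s,a)=\{q\in Q_{V^\eta}(s,a):q\ge d_\eta(s,a)\}$. This set meets each of its two threshold lines in a segment, possibly empty or a single point. Let $b$ list the endpoints of all these segments. There are at most $4M$ of them.

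Take an extreme point of some $V^\eta(s)$. In the plane, every extreme point is the maximum for a lexicographic order given by two independent linear functionals: take a supporting line, and then a direction along it. Fix this order, and let $x(s')$ be the maximum of $V^\eta(s')$ at every state where that set is nonempty. Then $x(s')$ is the maximum of some $F(s',a)$, and there are two cases.

- If $x(s')$ lies on a threshold line, it is an endpoint of the corresponding segment. We stop there.
- Otherwise $x(s')$ is also the maximum of $Q_{V^\eta}(s',a)$, since a short step toward any larger point would stay in $F(s',a)$. The maximum of a Minkowski sum is the sum of the maxima. So $x$ satisfies the continuation equation for $a$ at $s'$, and we continue with $a$.

This defines an admissible policy with value $x$. Hence $W_b$ contains all extreme points of $V^\eta$, and so $V^\eta\subseteq W_b$. Each $b_i$ lies in $F(s_i,a_i)\subseteq Q_{W_b}(s_i,a_i)$, so the list is valid. $\square$

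**Lemma 13.** *For each $s$, the relation $v\in V^\eta(s)$ on $\eta\ge0$ is defined by an existential formula with at most $8M$ quantified variables. Its polynomials have degree at most 2 and integer coefficients of bit size $LM^{O(1)}+O(L)$.*

Proof: Quantify over the coordinates of $b$, and take a finite disjunction over its length and labels. For each stopped policy, $x_\pi$ is an affine function of $b$. By Cramer's rule, its coefficients have the stated bit size. Admissibility is a conjunction of linear inequalities in $(b,\eta)$.

The set $Q_{W_b}(s,a)$ is the convex hull of the points
$$R(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\,x_{\pi_{s'}}(s'),$$
with one admissible policy $\pi_{s'}$ for each successor. These points are also affine in $b$.

By Carathéodory's theorem, membership in this set or in $W_b(s)$ is a finite disjunction over triples of generating points. Each term asserts that the policies involved are admissible and that a point lies in a possibly degenerate triangle. The latter is a Boolean combination of coordinate comparisons and signs of $2\times2$ determinants. So no further variables are needed, and all degrees are at most 2. Clearing denominators preserves the bit size bound. $\square$

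### B.3 From relaxed to exact thresholds

We use the following form of quantifier elimination [14, Theorem 14.16]. Suppose a prenex formula over the reals has at most three free variables and quantifier blocks of sizes $k_1,\dots,k_\omega$. Suppose its integer polynomials have degree at most $\Delta\ge2$ and coefficient bit size at most $\tau$. Then it is equivalent to a quantifier-free formula whose integer polynomials have degree at most $\Delta^{O(k_1)\cdots O(k_\omega)}$ and bit size at most $\tau\Delta^{O(k_1)\cdots O(k_\omega)}$. Neither bound depends on the number of polynomials.

**Lemma 14.** *For every integer $j\ge1$, there is an $\eta\ge2^{-(L+j)2^{O(M)}}$ with $V^\eta\subseteq V^*+2^{-j}\square$.*

Proof: Fix $s$, and let
$$I=\{\eta\in[0,1]:V^\eta(s)\subseteq V^0(s)+2^{-j}\square\}.$$
This is an interval containing 0. By Lemma 9 and compactness, $\sup I>0$.

We eliminate quantifiers in two stages. First eliminate the single block in Lemma 13. This describes $v\in V^\eta(s)$ by polynomials in $(\eta,v)$ of degree $2^{O(M)}$ and bit size $L2^{O(M)}$. Then $I$ is defined by
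$$0\le\eta\le1\ \wedge\ \forall v\,\exists v'\,\big[v\in V^\eta(s)\Rightarrow\big(v'\in V^0(s)\wedge\|v-v'\|\le2^{-j}\big)\big].$$
Both blocks now have size two. A second elimination describes $I$ by univariate integer polynomials of bit size $\tau'=(L+j)2^{O(M)}$.

The endpoint $\sup I$ is a root of one of these polynomials that is not identically zero, since otherwise membership in $I$ would be constant near it. By Cauchy's bound, a nonzero root has absolute value at least $1/(1+2^{\tau'})$. Take $\eta$ to be half the smallest such bound over all states. $\square$

**Proof of Theorem 3:** Let $j=\lceil\log_2(2/\epsilon)\rceil$, and take $\eta$ from Lemma 14. Reducing $\eta$ if necessary, assume $\eta\le\epsilon/2$. Put $\rho=(1-\gamma)\eta$. Lemmas 10 and 11 give some $k\le N(2B/\rho+1)^2$ with
$$V_k\subseteq V^\eta+\eta\square\subseteq V^*+\epsilon\square.$$
All later iterates are contained in $V_k$. Finally, $1-\gamma\ge2^{-L}$, $B\le2^{2L}$, and $L+j=O(\log(2^L/\epsilon))$. So $k\le(2^L/\epsilon)^{2^{O(M)}}$. $\square$
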